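# Rewards Can Be Made Almost as Sparse as Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang proposed replacing the dense rewards of offline reinforcement learning by sparse milestone rewards, and suggested that many dense rewards conceal a sparse one. We show that whenever such a sparse reward exists, one nearly as sparse can be found efficiently. Fix any finite MDP and any policy. If a reward with $k$ nonzero entries reproduces a given value function to within $\varepsilon$ everywhere, we find in expected polynomial time a reward with $O(k/\delta)$ nonzero entries that reproduces it to within $(1+\delta)\varepsilon$. The factor is independent of the number of states, the horizon and the dynamics, and improving its order is NP-hard. The same algorithm finds near-sparsest rewards that keep a given policy optimal with a margin. The main tool is a hitting-set theorem for arbitrary Markov chains that holds from every starting state with no logarithmic loss. It also gives a tight bound on the number of milestones in terms of eigenvalues, and a small auxiliary chain with amplified spectral gap.

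## 1 Introduction

**Sparse rewards** A running robot can be paid at every step for its velocity, or only when it passes a milestone. Wang [Wan20] studied the *discrepancy* between returns under true and learned dynamics, and his spectral bounds led him to propose sparsifying rewards in this way. He described sparsifications of a few benchmark tasks by hand. Among his closing questions were whether dense rewards have hidden sparse structure, whether one can plan with the sparse versions, and whether an auxiliary process can supply expansion that the original lacks.

**Sparsification as sparse approximation** The value function of a policy is a linear image $(I-\gamma W)^{-1}r$ of the reward. Finding the sparsest reward with nearly the same values is therefore a sparse approximation problem. Such problems are very hard to approximate for general matrices. The usual positive results require nearly orthogonal columns, which fails badly here: when the horizon is long, rewards at neighboring states can produce almost identical value functions.

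We show that the Markov property can replace all such assumptions. Our results are the following.

- **Near-optimal sparsification.** For any polytope of acceptable value functions, we find a reward whose values are within $\delta$ diameters of the polytope and whose sparsity is within a factor $O(1/\delta)$ of optimal (Theorem 5.1). This covers additive error, relative error, and preservation of an optimal policy. The order $1/\delta$ is best possible (Theorem 5.3).
- **Planning with the sparse reward.** For nonnegative rewards, one sparsifier is accurate simultaneously for all policies and models within a KL budget of the reference (Theorem 6.1).
- **A spectral count.** A set of sites whose size is at most 32 times an effective dimension of the chain supports sparsifiers of all bounded rewards. No reversibility is needed, and the bound is tight on transitive chains (Theorems 6.3 and 6.5).
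- **Induced expansion.** Milestones spaced about $L$ steps apart form an auxiliary process whose horizon is $L$ times shorter. For symmetric chains its spectral gap is $\Omega(L)$ times larger, until it reaches a constant (Theorem 6.6).

## 2 Preliminaries

Fix a finite MDP, a discount $\gamma<1$ and a stationary policy $\pi$. Let $\mathcal X$ be the set of state-action pairs, which we call *sites*, and let $n=|\mathcal X|$. The state-action transition matrix is
$$W\big((s,a),(s',a')\big)=\Pr[s'\mid s,a]\,\pi(a'\mid s').$$
Its rows sum to one, so it is the transpose of the matrix in [Wan20]. Put $P=\gamma W$. The *value vector* of a reward $r\in\mathbb R^{\mathcal X}$ is
$$v_r=(I-P)^{-1}r,$$
the action-value function of $\pi$. If $|r|\le R_{\max}$, we write $V_{\max}=R_{\max}/(1-\gamma)$.

More generally, $P$ may be any *substochastic* matrix, meaning that it is nonnegative with row sums at most one. Whenever values are mentioned, we assume that its spectral radius is below one. Inputs to algorithms are rational.

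**The walk** The walk $X_0,X_1,\dots$ moves according to $P$ and dies with the leftover probability. Sums over $t$ include only the times when it is alive, so $v_r(x)=\mathbb E_x\sum_t r(X_t)$. Let $T_B$ be the first time $t\ge0$ with $X_t\in B$, and let $T_B=\infty$ if there is none. We write $T_y$ for $T_{\{y\}}$.

**Sparsity** Each site has a cost $c(y)>0$, and the cost of a reward is the total cost of its support. With $c\equiv1$ this counts nonzero entries. When $c$ is a visitation distribution, it measures how often a reward is paid. We call the sites in the support *milestones*.

**Moving a reward onto a set** Let $\mathcal V_B$ be the space of value vectors of rewards supported in $B$. Define
$$(H_Bv)(x)=\mathbb E_x\big[v(X_{T_B});\,T_B<\infty\big].$$
This is the classical sweeping, or balayage, operator. It is monotone, has $\ell_\infty$ operator norm at most one, and leaves values on $B$ unchanged. The strong Markov property gives
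$$v_r(x)-(H_Bv_r)(x)=\mathbb E_x\sum_{t<T_B}r(X_t). \tag{1}$$
Conditioning on the first step shows that $(I-P)H_Bv$ vanishes outside $B$, so $H_Bv\in\mathcal V_B$. By (1), $H_B$ fixes every element of $\mathcal V_B$. Therefore
$$\|v-H_Bv\|_\infty\le 2\operatorname{dist}(v,\mathcal V_B), \tag{2}$$
where all distances are in $\ell_\infty$.

## 3 Prior Work

**Reward design** Potential-based shaping is due to [NHR99]. Sparsity has been encouraged by $\ell_1$ penalties in inverse RL [NR00], and by optimizing over potentials to make rewards interpretable [JG22]. Neither gives an approximation guarantee for the support size. Devidze et al. [DRKS21] choose a sparse support greedily to maximize an informativeness score, with a guarantee that depends on curvature parameters of the instance.

**Sparse approximation** Natarajan's greedy bound [Nat95] depends on the conditioning of the matrix, and $\ell_1$ recovery [CT05] uses restricted isometry. For general matrices, even bicriteria approximation within quasi-polynomial factors is hard under standard assumptions [FKT15]. Nonnegative systems admit conditioning-free guarantees when the error is measured in $\ell_1$ [BSZ15]. For our uniform error, the natural existing tool is greedy submodular cover [Wol82], which applies to nonnegative rewards and loses a logarithmic factor. We know of no earlier constant-factor guarantee for nonnegative rewards, and no conditioning-free guarantee for signed ones.

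**Choosing states of a Markov chain** Avena and Gaudillière [AG18] show that the roots of a random spanning forest have expected size equal to a resolvent trace. They also show that the roots are hit quickly from each start, on average over the forest. Theorem 6.3 provides a single set of comparable size that is hit quickly from all starts. Fornace and Lindsey [FL25] compress reversible chains onto selected states, with error bounds in the spectral and nuclear norms. Our value guarantees are entrywise and allow arbitrary chains.

We record two known results for later use. The first is the simulation lemma, in the form used in [Wan20].

**Theorem 3.1** ([KS02])**.** *If corresponding rows of $W$ and $W'$ are within total variation distance $\alpha$, then the discrepancy is at most $2\gamma\alpha V_{\max}/(1-\gamma)$.*

**Theorem 3.2** ([DGKR05, RS97])**.** *For every integer $d\ge3$ and every $\xi>0$, it is NP-hard to approximate minimum vertex cover in $d$-uniform hypergraphs within a factor $d-1-\xi$. For unrestricted hypergraphs of size $N$, it is NP-hard to approximate it within $c_0\log N$, for an absolute constant $c_0>0$.*

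## 4 A hitting-set formulation of sparsity

By (1), a set of milestones is good if little happens before the walk reaches it. Given weights $p:\mathcal X\to[0,\infty)$, define
$$m_B(x)=\sum_y p(y)\Pr_x[T_y<T_B].$$
This is the expected weight of the *distinct* sites visited strictly before $B$.

Sampling sites independently makes $m_B(x)$ small for a typical $x$. Making it small for every $x$ in that way costs a logarithm, even on a directed cycle. The next theorem removes the logarithm.

**Theorem 4.1.** *Let $P$ be substochastic, $p\ge0$ and $\theta>0$. There is a random set $B$, which can be sampled in expected polynomial time, such that:*

1. *with probability one, $m_B(x)\le\theta$ for every $x$;*
2. *$\Pr[y\in B]\le 16\,p(y)/\theta$ for every $y$.*

For example, every chain on $n$ states has a set of at most $k$ states that it reaches, from any start, after seeing at most $16n/k$ distinct states in expectation.

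The construction treats sites that are already close to the milestones as targets for the remaining sites. It is in the spirit of recursive covering for asymmetric $k$-center [PV98]. The second conclusion is what [Var10] calls quasi-uniformity.

*Proof.* We first analyze one round of sampling.

**Lemma 4.2.** *Fix $A\subseteq\mathcal X$ and $\lambda>0$. Put each $y\notin A$ into $C$ independently with probability $q(y)=\min(1,\lambda p(y))$. Then $\mathbb E\,m_{A\cup C}(x)\le1/\lambda$ for every $x$.*

*Proof.* Fix a trajectory. List the distinct sites $y_1,y_2,\dots$ that it visits before $A$, in order of first visit. Averaged over $C$, the weight visited before $A\cup C$ is
$$\sum_i p(y_i)\prod_{j\le i}(1-q(y_j))\le\frac1\lambda\sum_i q(y_i)\prod_{j<i}(1-q(y_j))\le\frac1\lambda.$$
The first step uses $p(y)(1-q(y))\le q(y)/\lambda$. The second holds because the last sum is the probability that some $y_i$ lies in $C$. Now average over the trajectory. □

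Set $A_0=\varnothing$ and $\theta_j=\theta/2^{j+1}$. In round $j=0,1,\dots$, draw $B_j$ as in Lemma 4.2 with $A=A_j$ and $\lambda=4/\theta_j$, and put
$$A_{j+1}=\{x: m_{A_j\cup B_j}(x)\le\theta_j\}.$$
This set contains $A_j\cup B_j$. Stop at the first $J$ with $A_J=\mathcal X$, and return $B=\bigcup_{j<J}B_j$.

By Lemma 4.2 and Markov's inequality, a site outside $A_j$ stays outside $A_{j+1}$ with conditional probability at most $1/4$. Hence $\Pr[y\notin A_j]\le4^{-j}$, and $\mathbb EJ=O(\log(2n))$. Each round needs only hitting probabilities, which are found by solving linear systems. Moreover,
$$\Pr[y\in B]\le\sum_{j\ge0}4^{-j}\,\frac{4p(y)}{\theta_j}=\frac{16\,p(y)}{\theta}.$$

For the first conclusion, let $M_j=\max_x m_{A_j\cup B}(x)$. Then $M_J=0$ and $M_0=\max_x m_B(x)$. Run the walk until it reaches $A_j\cup B$, and split its path at its first visit $z$ to the larger set $A_{j+1}\cup B$, if there is one.

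The first piece has expected weight at most $M_{j+1}$. If $z\in B$, the second piece is empty. Otherwise $z\in A_{j+1}$, and by the strong Markov property the second piece has conditional expected weight
$$m_{A_j\cup B}(z)\le m_{A_j\cup B_j}(z)\le\theta_j.$$
Every visited site belongs to at least one piece. Thus $M_j\le M_{j+1}+\theta_j$, and summing gives $M_0\le\theta$. □

## 5 Analysis with Reweighting

### 5.1 Motivation

Minimizing $\|r'\|_1$ is a poor guide to sparsity here. If $W$ is doubly stochastic and $r'\ge0$, then $\|r'\|_1=(1-\gamma)\sum_x v_{r'}(x)$. The norm is fixed by the average value, however many sites are rewarded.

Instead we search for the unknown optimal support $B^*$ by iterative reweighting, following the approach of Clarkson [Cla93] and Brönnimann and Goodrich [BG95] to geometric set cover. The key observation is that a failed candidate $B$ yields a starting distribution from which the walk often meets $B^*$ before $B$. We increase the weights of the sites that this walk visits. The sites of $B^*$ gain substantially, while Theorem 4.1 keeps the total weight from growing quickly.

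### 5.2 Analysis

**Theorem 5.1.** *Let $P$ be substochastic with spectral radius below one. Let $\mathcal K\subseteq\mathbb R^{\mathcal X}$ be a nonempty polytope, given by linear inequalities, with $\ell_\infty$ diameter at most $D$. Let $\mathrm{OPT}$ be the least cost of a reward whose value vector lies in $\mathcal K$. For every $0<\delta\le1$, one can compute a reward $r'$ with*
$$\operatorname{dist}(v_{r'},\mathcal K)\le\delta D,\qquad c(\operatorname{supp}r')\le\frac{1024}{\delta}\,\mathrm{OPT}.$$
*The output always satisfies these bounds. The expected running time is polynomial in the input length and $1/\delta$.*

*Proof.* Let $r^*$ be an optimal reward, with support $B^*$ and value vector $v^*\in\mathcal K$. For any $B$, linear programming computes $\rho_B=\operatorname{dist}(\mathcal V_B,\mathcal K)$ and a reward on $B$ attaining it. The following lemma extracts information from a failed candidate.

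**Lemma 5.2.** *If $\rho_B>\delta D$, then one can compute, in polynomial time and without knowing $B^*$, a distribution $\nu$ on $\mathcal X$ such that*
$$\sum_{y\in B^*}\Pr_\nu[T_y<T_B]\ge\frac\delta4.$$

*Proof.* Linear programming duality for the distance from $\mathcal K$ to the subspace $\mathcal V_B$ supplies a vector $\mu$ with
$$\|\mu\|_1=1,\qquad \mu\perp\mathcal V_B,\qquad \mu^\top v\ge\rho_B\quad\text{for all }v\in\mathcal K.$$
Take $\nu=|\mu|$, and let $e=v^*-H_Bv^*$. Since $\operatorname{dist}(v^*,\mathcal V_B)\le\rho_B+D$, inequality (2) gives $\|e\|_\infty\le2(\rho_B+D)$.

By (1), $e(x)$ is the expected $r^*$-reward collected before $B$. None is collected before $B^*$, so
$$e(x)=\mathbb E_x\big[e(X_{T_{B^*}});\,T_{B^*}<T_B\big].$$
It follows that
$$\rho_B\le\mu^\top v^*=\mu^\top e\le2(\rho_B+D)\Pr_\nu[T_{B^*}<T_B].$$
Because $\rho_B>\delta D$, the last probability is at least $\delta/(2+2\delta)\ge\delta/4$. A union bound over $B^*$ finishes the proof. □

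If $0\in\mathcal K$, return the zero reward. Otherwise $\mathrm{OPT}\ge c_{\min}:=\min_y c(y)$, and we try the guesses $\kappa=c_{\min},2c_{\min},4c_{\min},\dots$ in turn.

For a guess $\kappa$, set $c'(y)=c(y)+\kappa/n$, $\theta=\delta/16$ and $w\equiv1$. Repeat the following steps at most $1+\lceil42\,n\ln n/\delta\rceil$ times.

1. Let $Z=\sum_y w(y)$ and $p(y)=\kappa w(y)/(c'(y)Z)$.
2. Draw $B$ from Theorem 4.1 with these $p$ and $\theta$, redrawing until $c(B)\le512\kappa/\delta$.
3. If $\rho_B\le\delta D$, return the corresponding reward.
4. Otherwise take $\nu$ from Lemma 5.2, put $h(y)=\Pr_\nu[T_y<T_B]$, and update
$$w(y)\leftarrow w(y)\big(1+g(y)\big),\qquad g(y)=\frac{\kappa\,h(y)}{n\,c'(y)}\in[0,1].$$

Since $\sum_y c(y)p(y)\le\kappa$, each draw in step 2 has $\mathbb E\,c(B)\le256\kappa/\delta$. It is therefore accepted with probability at least $1/2$.

Suppose that $\kappa\ge\mathrm{OPT}$ and that step 4 is executed $N$ times. Each execution multiplies $Z$ by
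$$1+\frac1n\sum_y p(y)h(y)=1+\frac1n\sum_x\nu(x)m_B(x)\le1+\frac{\delta}{16n}.$$
Now consider $\Psi=\sum_{y\in B^*}c'(y)\ln w(y)$, which starts at zero. Since $\ln(1+g)\ge g\ln2$ on $[0,1]$, Lemma 5.2 shows that each execution increases $\Psi$ by at least $\kappa\delta\ln2/(4n)$. Also $c'(B^*)\le2\kappa$ and $1\le w(y)\le Z$. Therefore
$$N\,\frac{\kappa\delta\ln2}{4n}\le\Psi\le2\kappa\ln Z\le2\kappa\Big(\ln n+\frac{N\delta}{16n}\Big).$$
As $\frac{\ln2}4-\frac18>\frac1{21}$, this forces $N\le42\,n\ln n/\delta$.

So the algorithm returns no later than the first guess with $\kappa\ge\mathrm{OPT}$. That guess is at most $2\,\mathrm{OPT}$, which proves the cost bound.

There are polynomially many guesses and rounds. Each $h$ is computed from the input and $B$ alone, so it has polynomial bit length. Each weight is a product of polynomially many such factors. This proves the running time. □

The first application preserves the value function.

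**Corollary 5.1.1.** *Given $r$ and $\varepsilon>0$, let $k$ be the least cost of a reward $r^*$ with $\|v_{r^*}-v_r\|_\infty\le\varepsilon$. In expected polynomial time one can find $r'$ of cost at most $2048k/\delta$ with*
$$\|v_{r'}-v_r\|_\infty\le(1+\delta)\varepsilon.$$
*If $r\ge0$, we may require $r'\ge0$, even though $r^*$ may be signed. If in addition $v_r>0$, the same holds with both errors measured relatively, as $\max_x|v_{r'}(x)/v_r(x)-1|$.*

*Proof.* Apply Theorem 5.1 to the cube of radius $\varepsilon$ about $v_r$, with $D=2\varepsilon$ and slack $\delta/2$.

Now suppose $r\ge0$. Let $B=\operatorname{supp}r'$, $\varepsilon'=(1+\delta)\varepsilon$ and $u=v_r+\varepsilon'\mathbf 1$. Then $(I-P)u\ge0$, so $H_Bu\le u$ by (1). Since $v_{r'}\le u$,
$$v_r-\varepsilon'\mathbf 1\le v_{r'}=H_Bv_{r'}\le H_Bu\le v_r+\varepsilon'\mathbf 1.$$
The reward $(I-P)H_Bu$ vanishes outside $B$. On $B$ it equals $u-PH_Bu\ge(I-P)u\ge0$. We return this reward instead.

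For relative error, let $\Lambda=\operatorname{diag}(v_r)$. The matrix $\Lambda^{-1}P\Lambda$ is substochastic because $Pv_r\le v_r$. Passing to it multiplies rewards and values by $\Lambda^{-1}$. This preserves supports and signs, and turns relative error into additive error. □

The second application preserves the solution of the control problem. Let $\pi$ be deterministic. We say that a reward has *margin* $\Delta$ if
$$v_r(s,\pi(s))\ge v_r(s,a)+\Delta\qquad\text{for all }s\text{ and }a\ne\pi(s).$$
If $\Delta>0$, then $v_r$ satisfies the Bellman optimality equation, and $\pi$ is the unique optimal policy.

**Corollary 5.1.2.** *Let $0<\Delta\le\varepsilon$. Suppose some reward of cost $k$ has margin $\Delta$ and values within $\varepsilon$ of $v_r$. In expected time polynomial in the input length and $\varepsilon/\Delta$, one can find a reward of cost $O(k\varepsilon/\Delta)$ with margin $\Delta/2$ and values within $\varepsilon+\Delta/4$ of $v_r$.*

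*Proof.* Intersect the cube with the margin inequalities, and take $D=2\varepsilon$ and $\delta=\Delta/(8\varepsilon)$. The output is within $\Delta/4$ of this polytope, so its margin is at least $\Delta/2$. □

Taking $r=0$ gives an approximation algorithm for the sparsest bounded-value explanation of an expert in inverse RL.

### 5.3 The trade-off is optimal

**Theorem 5.3.** *Fix $0<\delta\le1/9$. In the additive problem of Corollary 5.1.1, it is NP-hard to achieve error $(1+\delta)\varepsilon$ with cost at most $\big(\frac1{3\delta}-2\big)k$. With no slack in the error, it is NP-hard to achieve a factor $c_1\log n$, for an absolute constant $c_1>0$. Both statements hold with one action, unit costs, nonnegative $r$ and $\gamma=1/2$.*

*Proof.* Given a hypergraph, create an absorbing site for each vertex. For each edge $e$, create a site that moves to a uniformly random vertex of $e$. Let $r$ vanish on vertices, put $r(e)=1+1/(2|e|)$, and take $\varepsilon=1$. Then $v_r=r$.

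Given a vertex cover, pay $1/2$ at each of its vertices and nothing elsewhere. Vertex values are then $0$ or $1$, and the value of $e$ lies in $[1/(2|e|),1/2]$. The error is at most one, so $k$ is at most the size of a minimum cover.

Conversely, suppose $r'$ has error at most $1+\delta$, where $\delta<1/(2|e|)$ for all $e$. Then $v_{r'}(e)>0$, so $r'$ is nonzero at $e$ or at one of its vertices. Replacing each rewarded edge by one of its vertices gives a cover of size at most $|\operatorname{supp}r'|$.

For $\delta>0$, apply Theorem 3.2 with $d=\lfloor1/(3\delta)\rfloor$. Here $d\ge3$, $\delta<1/(2d)$ and $d-1>\frac1{3\delta}-2$. For $\delta=0$, use unrestricted hypergraphs. □

## 6 Reward Shaping: Consequences

### 6.1 Other policies and learned models

Our sparsifier is built for a reference policy, and in general no sparse reward can serve all policies. Consider a directed cycle with two actions per state. Both advance one step, and they pay $0$ and $1$ respectively. Suppose $r'$ vanishes on both actions at half the states. Then two policies with identical $r'$-returns have true returns that differ by $1/(2(1-\gamma))$ from a uniform start.

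Offline RL, however, commonly restricts policies to stay near the behavior policy. One sparsifier serves that whole neighborhood.

Let $\mathbb P$ be the law of the reference trajectory from some initial distribution, terminated with probability $1-\gamma$ at each step. Let $\mathbb P'$ be the corresponding law under any other dynamics and any policy, possibly history dependent. Write $J'(r)=\mathbb E'\sum_t r(X_t)$ for the discounted return under $\mathbb P'$.

**Theorem 6.1.** *Suppose $r,r'\ge0$ and $\|v_{r'}-v_r\|_\infty\le\varepsilon$. If $\mathrm{KL}(\mathbb P'\|\mathbb P)\le b$, then for every $0<s\le1$,*
$$|J'(r')-J'(r)|\le s\big(J'(r)+J'(r')\big)+\varepsilon\Big(1+\frac{2b}{s}\Big).$$

*Proof.* We use the multiplicative martingale of Donsker and Varadhan [DV75]. Let $\phi=v_{r'}-v_r$ and $g=r'-r=(I-P)\phi$. Take $\lambda=\pm s/(2\varepsilon)$. Put $f=1+\lambda\phi\ge1/2$, and let $f=1$ at the dead state.

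Given $X_t=x$, the mean of $f(X_{t+1})$ is $f(x)-\lambda g(x)$. The running products of the ratios
$$\frac{f(X_{t+1})}{f(X_t)-\lambda g(X_t)}$$
therefore form a nonnegative martingale with mean one. Stopping it at death and shifting the numerators by one index gives
$$\mathbb E\prod_t\Big(1-\frac{\lambda g(X_t)}{f(X_t)}\Big)^{-1}\le\max f\le e^{|\lambda|\varepsilon}.$$
We have $-\ln(1-z)\ge z$ for $z<1$. Also $|1/f-1|\le2|\lambda|\varepsilon$ and $|g|\le r+r'$. Hence the random variable
$$Y=\sum_t\big(\lambda g-2\lambda^2\varepsilon(r+r')\big)(X_t)$$
satisfies $\ln\mathbb Ee^Y\le|\lambda|\varepsilon$. The entropy inequality $\mathbb E'Y\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\ln\mathbb Ee^Y$ now gives $\mathbb E'Y\le b+|\lambda|\varepsilon$. Divide by $|\lambda|$ and use both signs of $\lambda$. □

**Corollary 6.1.1.** *Suppose also that $\varepsilon(1+b)\le V_{\max}/4$. Over any family of policies within KL budget $b$, a policy that maximizes the sparse return is within $16\sqrt{\varepsilon(1+b)V_{\max}}$ of the best dense return.*

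*Proof.* Let $E=|J'(r')-J'(r)|$. Theorem 6.1 gives $E\le s(2V_{\max}+E)+2\varepsilon(1+b)/s$. Taking $s=\sqrt{\varepsilon(1+b)/V_{\max}}\le1/2$ yields $E\le8\sqrt{\varepsilon(1+b)V_{\max}}$. Apply this to the maximizer and to any competitor. □

Wang hoped that sparsification would also lower the discrepancy. For sparsifiers that preserve values, any such effect is limited.

**Proposition 6.2.** *Let $W'$ be as in Theorem 3.1, and let $\hat v_r$ denote values under $W'$. If $\|v_{r'}-v_r\|_\infty\le\varepsilon$, then*
$$\big\|(v_{r'}-\hat v_{r'})-(v_r-\hat v_r)\big\|_\infty\le\frac{2\gamma\alpha\varepsilon}{1-\gamma}.$$

*Proof.* With $\phi=v_{r'}-v_r$, the vector inside the norm equals $\gamma(I-\gamma W')^{-1}(W-W')\phi$. The two matrix factors have $\ell_\infty$ operator norms at most $1/(1-\gamma)$ and $2\alpha$. □

This is an $\varepsilon/V_{\max}$ fraction of the bound in Theorem 3.1. Any discrepancy bound proved for the sparse reward thus transfers to the dense one at that price.

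### 6.2 How many milestones are needed

Theorem 5.1 competes with the optimum without saying how large it is. We now bound the optimum using eigenvalues. For $L\ge1$, put $\beta=1-1/L$ and $K=(1-\beta)(I-\beta P)^{-1}$. Define the *effective dimension*
$$d_L(P)=\operatorname{tr}K=\sum_{i=1}^n\frac1{L-(L-1)\lambda_i},$$
where the $\lambda_i$ are the possibly complex eigenvalues of $P$. Let $\tau_B$ count the times $t<T_B$ at which the walk is alive.

**Theorem 6.3.** *For every substochastic $P$ and every $L\ge1$, there is a set $B$ with*
$$|B|\le32\,d_L(P),\qquad \max_x\mathbb E_x\tau_B\le L.$$
*When values are defined, every reward with $|r|\le R_{\max}$ has a sparsifier supported on this same set, with value error at most $LR_{\max}$.*

*Proof.* We need to pass from discounted to ordinary hitting times.

**Lemma 6.4.** *Let $0\le\beta<1$. If $(1-\beta)\,\mathbb E_x\sum_{t<\tau_B}\beta^t\le a<1$ for all $x$, then $\mathbb E_x\tau_B\le\frac{a}{(1-a)(1-\beta)}$ for all $x$.*

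*Proof.* Let $P_U$ be the restriction of $P$ to $U=\mathcal X\setminus B$, and let $f=(I-\beta P_U)^{-1}\mathbf 1$. The hypothesis says that $f\le a/(1-\beta)$. Hence
$$(I-P_U)f=\mathbf 1-(1-\beta)P_Uf\ge(1-a)\mathbf 1.$$
Multiply by $P_U^t$ and sum over $t<N$ to obtain $(1-a)\sum_{t<N}P_U^t\mathbf 1\le f$. Now let $N\to\infty$. □

Apply Theorem 4.1 with $p(y)=K(y,y)$ and $\theta=1/2$. Some outcome has $|B|\le32\,d_L(P)$. Restarting the walk at its first visit to each $y$ gives
$$(1-\beta)\,\mathbb E_x\sum_{t<\tau_B}\beta^t\le\sum_y\Pr_x[T_y<T_B]\,K(y,y)=m_B(x)\le\frac12.$$
By Lemma 6.4, $\mathbb E_x\tau_B\le L$. For the last claim, use the reward $(I-P)H_Bv_r$ and apply (1). □

On a directed cycle, $d_L\le1+n/L$, which recovers the running robot with a milestone every $L$ steps. If $W$ is symmetric with second eigenvalue at most $\omega\in[0,1)$, then $d_L\le1+n/(L(1-\omega))$.

Call $W$ *transitive* if the permutations of $\mathcal X$ that preserve it act transitively. For such chains the bound is tight.

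**Theorem 6.5.** *Let $W$ be transitive, $r\equiv1$ and $1\le\varepsilon\le1/(8(1-\gamma))$. The sparsest reward with value error at most $\varepsilon$ has between $d_\varepsilon(P)/16$ and $32\,d_\varepsilon(P)$ nonzero entries.*

*Proof.* The upper bound is Theorem 6.3. For the lower bound, let $B$ support such a reward. By (1) and (2), $\mathbb E_x\tau_B\le2\varepsilon$.

Take $L=8\varepsilon$, so that $1-\beta\gamma\le2/L$. For the walk driven by $W$, which never dies,
$$\mathbb E_x(\beta\gamma)^{T_B}=1-(1-\beta\gamma)\,\mathbb E_x\sum_{t<T_B}(\beta\gamma)^t\ge1-\frac2L\cdot2\varepsilon=\frac12.$$
The left side is at most $\sum_{y\in B}\mathbb E_x(\beta\gamma)^{T_y}=\sum_{y\in B}K(x,y)/K(y,y)$.

By transitivity, $K(y,y)=d_L/n$ and the columns of $K$ sum to at most one. Summing over $x$ gives $|B|\ge d_L/2$. Finally, $L\,d_L=\sum_t\beta^t\operatorname{tr}P^t$ is nondecreasing in $L$, so $d_{8\varepsilon}\ge d_\varepsilon/8$. □

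### 6.3 Inducing expansion

We now construct, for a fixed policy, the kind of auxiliary process that Wang asked for. In this subsection $W$ is irreducible, and all expectations refer to the walk driven by $W$.

Given milestones $B$ and a start $b\in B$, let $\sigma=T_{B\setminus\{b\}}$ be the time at which the walk reaches a different milestone. Define
$$\overline W_z(b,b')=\mathbb E_b[z^\sigma;\,X_\sigma=b'],\qquad \bar r(b)=\mathbb E_b\sum_{t<\sigma}\gamma^t r(X_t).$$
By the strong Markov property, $v_r|_B=\bar r+\overline W_\gamma\,v_r|_B$. The auxiliary process therefore has exactly the original values on $B$.

**Theorem 6.6.** *For every $L\ge1$, there is a set $B$ with $|B|\le32\,d_L(W)$ such that:*

1. *$\mathbb E_xT_B\le62L$ for every $x$.*
2. *Every row of $\overline W_\gamma$ sums to at most $1-\min\big(\tfrac12,L(1-\gamma)\big)$.*
3. *If $W$ is symmetric with second largest eigenvalue at most $\omega<1$, and $|B|\ge2$, then $\overline W_1$ is a reversible chain with*
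$$1-\lambda_2(\overline W_1)\ge\tfrac14\min\big(1,L(1-\omega)\big).$$

*Proof.* Take $B_0$ from Theorem 6.3 with $P=W$. Now put $\beta=1-1/(2L)$ and $g_x(A)=\mathbb E_x\beta^{T_A}$. This function is monotone and subadditive in $A$. The strong Markov property gives
$$g_x(A')\ge g_x(A)\min_{y\in A}g_y(A'). \tag{3}$$
By Bernoulli's inequality, $g_x(B_0)\ge1/2$.

We prune $B_0$ in two passes, adapting the semi-kernel argument of Chvátal and Lovász [CL74]. Scan $B_0$ in any order, and keep $b$ if $g_b$ of the set kept so far is at most $1/4$. Call the result $B_1$. Then scan $B_1$ in the opposite order with the same rule, starting again from the empty set. Call the result $B$.

Every $b\in B_0$ has $g_b(B_1)\ge1/4$, and every $b\in B_1$ has $g_b(B)\ge1/4$. By (3), $g_x(B)\ge1/32$ for all $x$. Lemma 6.4 with $a=31/32$ proves the first claim.

For $b\in B$, the first pass controls the earlier elements of $B$, and the second pass controls the later ones. Hence
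$$\mathbb E_b\beta^\sigma=g_b(B\setminus\{b\})\le\frac12. \tag{4}$$
This proves the second claim when $\gamma\le\beta$. When $\gamma>\beta$, combine (4) with $\frac{1-\gamma^\sigma}{1-\gamma}\ge\frac{1-\beta^\sigma}{1-\beta}$.

For the third claim and $z\in\{\beta,1\}$, let $S_z$ be the Schur complement of $z^{-1}I-W$ onto $B$, and let $D_z$ be its diagonal. Expanding in excursions from $B$, and summing the geometric series of returns to the starting milestone, gives
$$S_z=D_z(I-\overline W_z).$$
Since $S_1$ is symmetric, $\overline W_1$ is reversible with respect to $D_1$. We also have the standard variational formula
$$f^\top S_zf=\min_{F:\,F|_B=f}F^\top(z^{-1}I-W)F,$$
which implies $D_\beta\succeq D_1$.

By (4), the symmetric nonnegative matrix $D_\beta\overline W_\beta$ has row sums at most half the corresponding entries of $D_\beta$. Therefore $S_\beta\succeq\frac12D_\beta\succeq\frac12D_1$.

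Take any $f$ on $B$, and let $F$ be its minimizing extension for $z=1$. Subtract the same constant from both so that $F\perp\mathbf 1$. This does not change $f^\top S_1f$. Since $\beta^{-1}-1\le1/L$,
$$\frac12f^\top D_1f\le f^\top S_\beta f\le F^\top(I-W)F+\frac{\|F\|_2^2}{L}\le\Big(1+\frac1{L(1-\omega)}\Big)f^\top S_1f.$$
This is a Poincaré inequality for $\overline W_1$. It gives a gap of at least $\frac{L(1-\omega)}{2(1+L(1-\omega))}$, which proves the claim. □

For example, take $L=\xi/(1-\gamma)\ge1$ with $\xi\le1/2$. The auxiliary process then has horizon at most $1/\xi$, whatever $\gamma$ is. Suppose we replace $\overline W_\gamma$ by a nonnegative learned matrix that obeys the same row-sum bound and has row errors at most $\alpha$ in $\ell_1$. By the resolvent identity, the milestone values change by at most $\alpha V_{\max}/\xi$. For a model of milestone-to-milestone transitions, the condition $\alpha\ll1-\gamma$ is thus replaced by $\alpha\ll\xi$.

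## 7 Conclusion

For any finite MDP and reference policy, the sparsest reward with prescribed values can be approximated within a constant factor, given any fixed slack in the accuracy. The dependence on that slack is optimal. The same hitting-set theorem bounds the number of milestones through the spectrum and yields an auxiliary process with higher expansion. Sparsifying the reward while preserving values changes the discrepancy very little. The shorter horizon comes from also modeling the transitions between milestones.

## 8 Future Work and Questions

1. Our algorithm keeps nearly the optimal error and loses a constant in sparsity. Can one keep exactly $k$ milestones and lose only a constant in the error?
2. We assume an explicit transition matrix. Can the algorithm be made to run in nearly linear time, or directly from logged trajectories?
3. Theorem 6.1 covers policies and models near one reference. What approximation factor is possible when a single reward must serve several unrelated models?
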